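# Sample Efficiency of Student's t Loss in Robust Low-Rank Matrix Completion: A Sharp Three-Halves Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao, Babu, and Palomar recommend the loss $\log(1+x^2/\nu)$ for matrix completion under elliptical outliers. This paper asks how many extra observations that recommendation can cost. Suppose the best estimator for a given Gaussian scale mixture needs $D_*$ observations per parameter. We prove that, up to logarithms, $D_*^{3/2}$ observations per parameter suffice for the global minimizer of their formulation. This holds for every mixture and every rank, with no moment condition, incoherence condition, or knowledge of the noise. The exponent $3/2$ is sharp even if the parameters are tuned, and for their convex loss the exponent is at least $2$. A bounded transform of the loss attains exponent $1$ for every mixture.**

***Index Terms*—Matrix completion, elliptical noise, robust loss functions, sample complexity, cube-root asymptotics.**

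## I. Introduction

The entries of a large data matrix are seldom equally reliable, and the analyst is seldom told which ones to trust. A common model gives each entry its own hidden noise level. For a low-rank matrix $\mathbf M\in\mathbb R^{n\times n}$, we observe a binary mask $\boldsymbol\Omega$ and

$$\widetilde{\mathbf M}=\boldsymbol\Omega\odot(\mathbf M+\mathbf N),\qquad N_{ij}=\sigma_{ij}U_{ij}.\tag{1}$$

The $U_{ij}$ are standard Gaussian, the $\sigma_{ij}\ge0$ share an arbitrary distribution, and the $\Omega_{ij}$ are Bernoulli$(p)$. All these variables are independent. As in the experiments of [1], we call this noise elliptical.

Zhao, Babu, and Palomar [1] proposed one loss for this whole family, the negative log-density of Student's t distribution. Most elliptical distributions are far from Student's t, so the choice may waste observations. Our objective is to determine the worst-case waste.

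### A. Related Work

The analysis in [1] concerns convergence to stationary points, and the choice of loss is supported by simulation. Later statistical work has concentrated on convex losses. Elsener and van de Geer [2] treated the absolute and Huber losses. Wang and Fan [3] and Liu and Weng [4] obtained errors of order $D^{-1/2}$ from $D$ observations per parameter under heavy tails. This rate is optimal for Gaussian noise, but it need not be optimal for the distribution at hand. When only a fraction $w$ of the entries is reliable, the Huber estimator of d'Orsi *et al.* [5] for a fully observed matrix is consistent once $D\gg w^{-2}$.

Optimality for each individual distribution is governed by the Hellinger distance. Baraud, Birgé, and Sart [6] attain Hellinger rates in general models with estimators built from tests. Compton and Valiant [7] nearly attain them for a scalar location under symmetric log-concave mixtures, and Compton and Schramm [8] study efficient algorithms in linear regression. Our Lemma 4 uses the idea, found in [7], that one scale carries nearly all of the Hellinger distance. Feng *et al.* [9] compute the asymptotic variance lost through convexity for a fixed regular distribution.

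To our knowledge, the worst-case efficiency of Student's t loss has not been determined. Our upper bounds use the standard localization argument based on Bernstein's inequality [10]. The mechanism behind our lower bound is that of cube-root asymptotics [11].

### B. Contribution

The contributions are threefold, each up to logarithmic factors.

1) For every elliptical distribution, Student's t loss needs at most the $3/2$ power of the optimal number of observations per parameter. In particular, a reliable fraction $w$ is exploited once $D\gg w^{-3/2}$, rather than $D\gg w^{-2}$. For the classical distributions, including those simulated in [1], nothing is lost.
2) The exponent $3/2$ is attained by a mixture of two Gaussians. On the same mixture, the log-cosh, absolute, Huber, and quadratic losses need exponent at least $2$.
3) The Geman–McClure loss [12], a simple transform of Student's t loss, is optimal for every elliptical distribution when suitably tuned.

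The results concern global minimizers and count the entries that miss a prescribed tolerance. We make no claim that these minimizers can be computed in polynomial time.

### C. Organization and Notation

Section II states the problem. Section III gives the performance guarantees, and Section IV shows that they are tight. Section V works out examples, and Section VI concludes.

We fix $K\ge1$ and write $L=\log n$. The positive constants $c,C$ may change from line to line and depend only on $K$. We assume $n\ge n_0(K)$. The average of an array is $\langle a_{ij}\rangle=n^{-2}\sum_{i,j}a_{ij}$, and $x_-=\max(-x,0)$. The symbols $N,\sigma,U$ denote generic copies of the variables in (1), and $\varphi$ is the standard Gaussian density.

## II. Problem Statement

### A. Formulation and Loss Functions

Let $\mathcal M_r$ be the set of $n\times n$ matrices of rank at most $r$ with entries in $[-1,1]$, and let $\mathbf M\in\mathcal M_r$. For $l\ge r$, the formulation in [1] is

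$$\underset{\mathbf X,\mathbf Y\in\mathbb R^{l\times n}}{\text{minimize}}\quad J=\sum_{i,j}\Omega_{ij}f\big(\widetilde M_{ij}-\mathbf x_i^T\mathbf y_j\big)+\gamma S,\qquad S=\|\mathbf X\|_F^2+\|\mathbf Y\|_F^2.\tag{2}$$

We write $\widehat{\mathbf M}=\mathbf X^T\mathbf Y$ for any global minimizer. The losses of interest are

$$f_1(x)=\log\Big(1+\frac{x^2}{\nu}\Big),\qquad f_2(x)=\frac{\log\cosh\beta x}{\beta},\qquad f_3(x)=1-e^{-f_1(x)}=\frac{x^2}{\nu+x^2}.$$

The first two are those of [1]. We put $s=\sqrt\nu$ and assume throughout that $s\ge n^{-K-4}$ and $\gamma\ge n^{-K}$.

### B. Performance Measure

For a tolerance $\delta\in[n^{-K},1/2]$, let

$$\mathrm{err}_\delta=\big\langle\mathbf 1\{|\widehat M_{ij}-M_{ij}|>\delta\}\big\rangle.$$

Let $d=pn$ be the expected number of observations per row, and let $D=d/l$.

The benchmark $D_*$ is the infimum of $pn/r$ over those $p\le1$ for which some estimator satisfies $\sup_{\mathbf M\in\mathcal M_r}\mathrm E[\mathrm{err}_\delta]\le1/4$. That estimator may know the noise distribution. If there is no such $p$, we set $D_*=\infty$.

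### C. Noise Profile

The noise enters through three nondecreasing functions of $t>0$:

$$F(t)=\Pr(\sigma\le t),\qquad A(t)=\mathrm E\min(1,t^2/\sigma^2),\qquad B(t)=\mathrm E\min(1,t/\sigma).$$

They satisfy

$$F\le A\le B\le\sqrt A,\tag{3}$$

where the last step is the Cauchy–Schwarz inequality. We also define

$$\Gamma(u)=\sup_{t\ge u}\frac{B(t)}{A(t)},\qquad\kappa=\sup_{u>0}\frac{\Gamma(u)A(u)}{B(u)},\qquad Q(u)=\min\Big(1,\frac{\delta^2}{u^2}\Big)\frac{F(u)^2}{B(u)}.$$

The number $\kappa\ge1$ measures how far $B/A$ is from being nonincreasing.

## III. Performance Guarantees

We first bound the error of (2) in terms of the noise profile, and then compare the profile with $D_*$. In this section $\gamma\le1$.

### A. Reduction to Scalar Moments

Let $\mathcal S$ be the set of error matrices $\boldsymbol\Delta=\mathbf M-\mathbf X^T\mathbf Y$ with $S\le n^{K+4}$.

*Lemma 1:* Let $\chi_{ij}(z,a)$ be deterministic functions that are $n^C$-Lipschitz in $a$. Suppose $|\chi_{ij}|\le b$ for $|a|\le n^{K+4}$, where $b\ge n^{-C}$. With probability at least $1-e^{-nL}$, every $\boldsymbol\Delta\in\mathcal S$ satisfies

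$$\Big|\frac1{nd}\sum_{i,j}\Omega_{ij}\chi_{ij}-\langle\mathrm E\chi_{ij}\rangle\Big|\le C\sqrt{\frac{L\langle\mathrm E\chi_{ij}^2\rangle}{D}}+\frac{CbL}{D}.$$

Here $\chi_{ij}=\chi_{ij}(N_{ij},\Delta_{ij})$, and expectations are taken with $\boldsymbol\Delta$ fixed.

*Proof:* The factors lie in a ball of polynomial radius in dimension $2ln$. Hence $\mathcal S$ has a net of size $e^{ClnL}$ such that passing to the net changes each $\chi_{ij}$ by at most $bn^{-3}$. At a net point, the sum has independent terms bounded by $b$ and variance at most $nd\langle\mathrm E\chi_{ij}^2\rangle$. Bernstein's inequality and a union bound prove the claim on the net. The discretization error is absorbed in the last term. ■

For a loss $f$, write

$$\ell_t=f(N+t)-f(N),\qquad R(t)=\mathrm E\ell_t,\qquad V(t)=\mathrm E\ell_t^2.$$

The triangle inequality gives $\sqrt{s^2+(z+t)^2}\le(1+|t|/s)\sqrt{s^2+z^2}$. Thus

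$$|f(z+t)-f(z)|\le2\log(1+|t|/s)\tag{4}$$

for $f_1$. It also holds for $f_3$, which is a 1-Lipschitz function of $f_1$. In particular, $R$ and $V$ are finite without any moment condition.

*Lemma 2:* Let $f\in\{f_1,f_3\}$ and $\rho,\lambda>0$. Suppose that, for $|t|\le n^{K+4}$,

$$R(t)\ge\rho\,\mathbf 1\{|t|>\delta\},\qquad V(t)\le\lambda\,(R(t)+\rho).$$

Then $\mathrm{err}_\delta^2\le C(\lambda+L)L/(\rho D)$ with probability at least $1-e^{-nL}$.

*Proof:* A balanced factorization of $\mathbf M$ has $S=2\|\mathbf M\|_*\le2n\sqrt r$. Comparing the minimizer with it gives

$$\sum_{i,j}\Omega_{ij}\big[f(N_{ij}+\Delta_{ij})-f(N_{ij})\big]+\gamma S\le2n\sqrt r.\tag{5}$$

By (4), $\gamma S\le2n\sqrt r+2n^2\log(1+(1+S)/s)$. This forces $\boldsymbol\Delta\in\mathcal S$.

Put $x=\langle R(\Delta_{ij})\rangle/\rho$, so that $x\ge\mathrm{err}_\delta$, and put $\epsilon=(\lambda+L)L/(\rho D)$. We may assume $\epsilon\le1$. Lemma 1 with $b=CL$ turns (5) into $x\le C\sqrt{\epsilon(x+1)}+C\epsilon$. Hence $x\le C\sqrt\epsilon$. ■

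### B. Error Bounds

Write $m_t=\max(s,|t|)$.

*Proposition 3:* Each of the following holds with probability at least $1-e^{-nL}$:

$$f=f_1:\qquad\mathrm{err}_\delta^2\le\frac{CL^3}{D}\cdot\frac{m_\delta^2}{\delta^2}\cdot\frac{\Gamma(m_\delta)}{A(m_\delta)},\tag{6}$$

$$f=f_3:\qquad\mathrm{err}_\delta^2\le\frac{CL^2}{D\,Q(s)}.\tag{7}$$

*Proof:* The noise has the positive characteristic function $\phi(\omega)=\mathrm Ee^{-\sigma^2\omega^2/2}$. Given $\sigma>0$, its density is at most $1/\sigma$. Therefore, for every shift $a$ and every $m>0$,

$$\mathrm E\min\big(1,m^2/(N+a)^2\big)\le4B(m).\tag{8}$$

*Case 1: $f=f_1$.* We use the identity $f_1(z)=2\int_0^\infty e^{-s\omega}(1-\cos\omega z)\,d\omega/\omega$. It gives

$$R(t)=2\int_0^\infty e^{-s\omega}\phi(\omega)\frac{1-\cos\omega t}{\omega}\,d\omega\overset{(a)}{\ge}ct^2\int_0^{1/m_t}\omega\phi(\omega)\,d\omega\overset{(b)}{\ge}c\,\frac{t^2}{m_t^2}A(m_t),\tag{9}$$

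where (a) uses $s\omega\le1$ and $|t|\omega\le1$, and (b) conditions on $\sigma$ and keeps only $\omega\le1/\max(m_t,\sigma)$.

Next, for $|t|\le n^{K+4}$,

$$|f_1(z+t)-f_1(z)|\le\frac{CL|t|}{\max(m_t,|z|)}.\tag{10}$$

If $|t|\le s$ or $|z|\ge2|t|$, this follows from $|f_1'(z)|\le2/\sqrt{s^2+z^2}$, even without the factor $L$. Otherwise it follows from (4). Combining (8) and (10),

$$V(t)\le CL^2\,\frac{t^2}{m_t^2}B(m_t).\tag{11}$$

The right sides of (9) and (11) are nondecreasing in $|t|$. Take $\rho=c(\delta/m_\delta)^2A(m_\delta)$ and $\lambda=CL^2\Gamma(m_\delta)$. For $|t|>\delta$ we have $R(t)\ge\rho$ and $V(t)\le\lambda R(t)$. For $|t|\le\delta$ we have $R(t)\geq0$ and $V(t)\le\lambda\rho$. Lemma 2 yields (6).

*Case 2: $f=f_3$.* We may assume $F(s)>0$. Now $1-f_3(z)=s\int_0^\infty e^{-s\omega}\cos(\omega z)\,d\omega$, and $\phi(\omega)\ge cF(s)$ for $\omega\le1/s$. Hence

$$R(t)\ge cF(s)\int_0^1\big(1-\cos(yt/s)\big)\,dy\ge cF(s)\min(1,t^2/s^2).$$

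For $|t|\le s$, the inequality $|f_3'|\le|f_1'|$ gives $|\ell_t|\le C|t|/\max(s,|N|)$. For $|t|>s$, we use $\ell_t^2\le(1-f_3(N))^2+(1-f_3(N+t))^2$. In both cases (8) gives $V(t)\le CB(s)\min(1,t^2/s^2)$. Lemma 2 with $\rho=cF(s)\min(1,\delta^2/s^2)$ and $\lambda=CB(s)/F(s)$ yields (7). ■

### C. Comparison With the Best Estimator

The same profile limits every estimator.

*Lemma 4:* Suppose $D_*<\infty$. Then $A(\delta)\ge1/(32D_*)$. Moreover, some $s_*\in[\delta n^{-4},\delta n^2]$ satisfies $Q(s_*)\ge c/(L^5D_*)$.

*Proof:* See Appendix A. ■

*Theorem 5:* For every distribution of $\sigma$, every $\mathbf M\in\mathcal M_r$, and every $l\ge r$, each of the following holds with probability at least $1-e^{-nL}$.

1) For $f_1$ with any $\nu\le\delta^2$,
$$\mathrm{err}_\delta^2\le CL^3\,D_*^{3/2}/D.$$
2) For $f_1$ with $\nu=s_*^2$,
$$\mathrm{err}_\delta^2\le CL^8\,\kappa D_*/D.$$
3) For $f_3$ with $\nu=s_*^2$,
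$$\mathrm{err}_\delta^2\le CL^7\,D_*/D.$$

*Proof:* We may assume $D_*<\infty$. In 1), $m_\delta=\delta$, and (3) gives $\Gamma(\delta)\le A(\delta)^{-1/2}$. The claim follows from (6) and Lemma 4.

In 2), we have $\Gamma(m_\delta)\le\kappa B(s_*)/F(s_*)$ and $A(m_\delta)\ge F(s_*)$. The right side of (6) is thus at most $CL^3\kappa/(DQ(s_*))$, and Lemma 4 applies again.

Statement 3) follows from (7) and Lemma 4. ■

*Remark 6:* Statement 1) requires no tuning. The single choice $\nu=n^{-2K}$, $\gamma=1$ serves every noise distribution and every tolerance. Statements 2) and 3) use a value of $\nu$ that depends on both. The loss $f_3$ is smooth and concave as a function of $x^2$, so the quadratic majorizer in [1, Lemma 2], and the line search built on it, apply unchanged.

## IV. Tightness Analysis

We now show that the exponent $3/2$ belongs to the loss and not to our analysis. Consider the mixture

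$$N\sim w\,\mathcal N(0,w^2)+(1-w)\,\mathcal N(0,1),\tag{12}$$

in which an unknown fraction $w$ of the entries is precise.

The following informal calculation motivates the result. Let $\nu$ be small, and displace one row of the estimate by $t$. Up to logarithms, the precise entries raise $J$ by $dw$, and the others raise it by $dt^2$ on average. However, about $dt$ imprecise entries happen to lie within distance $t$ of the truth. Each creates a narrow well in the objective, and together they produce a fluctuation of size $\sqrt{dt}$. At $t=\sqrt w$, the fluctuation dominates unless $d\gtrsim w^{-3/2}$.

We call a convex loss *admissible* if it is even, $f(0)=0$, $0<f'(1)\le2$, and $f'(z)\le zf'(1)$ for $z\ge1$, where $f'$ is the right derivative. This covers $f_2$ for every $\beta>0$, as well as the absolute, Huber, and quadratic losses.

*Theorem 7:* There is a constant $C_0=C_0(K)$ with the following property. Let the noise be (12), and let $r\le l\le L$. Let $\mathbf M$ be block diagonal with $r$ all-ones blocks, whose sizes are at least $n/(2r)$ and sum to $n$. Put $q=3/2$ if $f=f_1$, and $q=2$ if $f$ is convex and admissible. Suppose

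$$L^{C_0}\le d\le w^{-q}L^{-C_0}.$$

Then, with probability at least $1-e^{-cL^2}$, for all $\gamma\ge n^{-K}$ simultaneously, every global minimizer of (2) satisfies

$$\mathrm{err}_{\delta_0}>L^{-C_0},\qquad\text{where }\ \delta_0=(dL^{C_0})^{-1/2}\ge w.$$

*Proof:* We show that an accurate minimizer would have a small mean error after clipping. We then show that such a point can be improved by shrinking one of its rows. The full argument is in Appendix B. ■

The failure probability is smaller than any power of $n$. The conclusion therefore survives a search for $\nu$ or $\beta$ over any grid of polynomial size, even if the search uses the true matrix, as in the simulations of [1].

## V. Examples

### A. Classical Distributions

In this subsection, constants may depend on the distribution. Integration by parts gives

$$B(t)=t\int_t^\infty\frac{F(u)}{u^2}\,du,\qquad A(t)=2t^2\int_t^\infty\frac{F(u)}{u^3}\,du.\tag{13}$$

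Suppose $F(t)\asymp t^k$ on $(0,1]$. This includes $\sigma^2\sim\chi^2_k$, the family used in [1]. By (13), the ratio $B/A$ is of constant order for $t\ge1$, and for $t\le1$ it has the following order.

| $k<1$ | $k=1$ | $1<k<2$ | $k=2$ | $k>2$ |
|---|---|---|---|---|
| $1$ | $\log(e/t)$ | $t^{1-k}$ | $1/(t\log(e/t))$ | $1/t$ |

Each entry is nonincreasing, so $\kappa<\infty$. The last entry also applies whenever $\mathrm E\sigma^{-2}<\infty$, which covers Gaussian, Student, and Cauchy noise. By Theorem 5, a tuned $f_1$ is optimal up to logarithms for all these distributions.

The resulting error can be far below $D^{-1/2}$. For $\sigma^2\sim\chi_1^2$ and $\nu=\delta^2$, (6) gives $\mathrm{err}_\delta^2\le CL^4/(\delta D)$. Thus, once $D\ge CL^4$, 99% of the entries are recovered within $O(L^4/D)$.

### B. A Mixture of Two Gaussians

We say that a method *succeeds* if, for some $\epsilon>0$, it has $\mathrm{err}_\delta\le n^{-\epsilon}$ with probability tending to one, uniformly over $\mathcal M_r$.

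*Corollary 8:* Fix $r\le l$ and $\alpha\in(0,2]$. Let the noise be (12), with $\delta=w=n^{-1/2}$ and $d=w^{-\alpha}$.

1) No estimator succeeds if $\alpha<1$, and $f_3$ succeeds if $\alpha>1$.
2) The loss $f_1$ succeeds if $\alpha>3/2$. It fails for every choice of $(\nu,\gamma)$ if $\alpha<3/2$.
3) The loss $f_2$ fails for every choice of $(\beta,\gamma)$ if $\alpha<2$.

*Proof:* Here $w=F(w)\le A(w)\le B(w)\le2w$. Lemma 4 gives $D_*\ge1/(64w)$. With $\nu=w^2$ and $\gamma=1$, the bounds (7) and (6) become $\mathrm{err}_\delta^2\le CL^2/(wD)$ and $\mathrm{err}_\delta^2\le CL^3/(w^{3/2}D)$, respectively. The failure statements in 2) and 3) follow from Theorem 7. ■

In this example, about $n^{3/2}$ observed entries are necessary and sufficient. Student's t loss needs about $n^{7/4}$, and the log-cosh loss needs essentially all $n^2$. The bound for $f_3$ also shows $D_*\le CL^2/w$. Hence the exponent in Theorem 5.1) cannot be lowered, even by tuning $\nu$.

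## VI. Conclusion

We have determined the worst-case price of using Student's t loss for all elliptical noise. Its sample complexity is at most the $3/2$ power of the optimum, and this power is attained. The price arises only when $B/A$ is far from monotone, as when a few entries are much more precise than the rest. Passing from $f_1$ to $1-e^{-f_1}$ removes it.

The logarithmic factors have not been optimized. Our lower bound shows that an inverse polylogarithmic fraction of the entries is wrong, and it does not cover superpolynomially small $\nu$ or $\gamma$.

## Appendix A
## Proof of Lemma 4

*Proof:* Let $\pi$ and $\pi'$ be the densities of $N$ and $N+4\delta$ with respect to Lebesgue measure plus unit atoms at $0$ and $4\delta$. Put $H^2=\int(\sqrt\pi-\sqrt{\pi'})^2$.

*Part 1) Reduction to two points.* We use Assouad's argument. Split the columns into $r$ groups of size at most $2n/r$. In each row, give all entries of a group the same value $\pm2\delta$, with independent uniform signs. The resulting matrix lies in $\mathcal M_r$.

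Flipping one sign changes the law of the data by at most $\sqrt{2pnH^2/r}$ in total variation. No estimate is within $\delta$ of both $2\delta$ and $-2\delta$. Hence every estimator has average risk

$$\mathrm E[\mathrm{err}_\delta]\ge\tfrac12\big(1-\sqrt{2pnH^2/r}\big).$$

It follows that

$$H^2\ge1/(8D_*)\ge1/(8n).\tag{14}$$

Joint convexity gives $H^2\le2\,\mathrm E(1-e^{-2\delta^2/\sigma^2})\le4A(\delta)$. This proves the first claim.

*Part 2) Selection of one scale.* Let $Q_*$ be the supremum of $Q$ on $[\delta n^{-4},\delta n^2]$. Put $s_k=2^k\delta n^{-4}$, stopping at the first $s_k\ge\delta n$. Split $\pi$ into $O(L)$ parts according to $\sigma$. The part $\pi_0$ comes from $\sigma\le s_0$, the part $\pi_k$ from $s_{k-1}<\sigma\le s_k$, and $\pi_\infty$ from the rest. Split $\pi'$ likewise. By the Cauchy–Schwarz inequality,

$$H^2\le\int\frac{(\pi-\pi')^2}{\pi+\pi'}\le CL\sum_kI_k,\qquad I_k=\int\frac{(\pi_k-\pi_k')^2}{\pi+\pi'}.$$

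We have $I_k\le2\int(\sqrt{\pi_k}-\sqrt{\pi_k'})^2$. Joint convexity then gives $I_0\le4F(s_0)$ and $I_\infty\le Cn^{-2}$. For the other indices it gives

$$I_k\le CF(s_k)\min(1,\delta^2/s_k^2).\tag{15}$$

Fix such an index and put $u=Ls_k$.

*Case 1: $F(u)\ge B(u)/2$.* Then (15) gives $I_k\le CL^2Q(u)$.

*Case 2: $F(u)<B(u)/2$.* Then $\mathrm E[(u/\sigma)\mathbf 1\{\sigma>u\}]\ge B(u)/2$. Hence $\pi+\pi'\ge cB(u)/u$ at Lebesgue-almost every point within distance $u$ of $0$ or $4\delta$. Outside this set, $\pi_k+\pi_k'$ has mass at most $Ce^{-L^2/2}$. Minkowski's inequality gives

$$\|\pi_k-\pi_k'\|_2^2\le CF(s_k)^2s_k^{-1}\min(1,\delta^2/s_k^2).$$

Therefore $I_k\le CL^3Q(u)+Cn^{-2}$.

It remains to bound $I_0$ when $F(s_0)\ge n^{-2}$. Let $u$ maximize the upper semicontinuous function $F(u)/\sqrt u$ over $u\ge s_0$. Then $u\le n^4s_0=\delta$, and (13) gives $B(u)\le2F(u)$. Thus $F(s_0)\le F(u)\le2Q(u)$.

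Summing these bounds, $H^2\le CL^5Q_*+CL^2n^{-2}$. Together with (14), this proves the second claim. ■

## Appendix B
## Proof of Theorem 7

*Proof:* Below, the constants $C$ do not depend on $C_0$. Put $\eta=L^{-C_0/4}$. We choose $C_0$ last, so that each of the finitely many quantities $\sqrt\eta\,L^C$ that occur tends to zero.

We work on the event $\max_{i,j}|N_{ij}|\le L$, which fails with probability at most $2n^2e^{-L^2/2}$. None of the events used depends on $\gamma$.

*Part 1) Scales and scalar estimates.* Divide $J$ by $f'(1)$, so that $f'(1)=1$ and $\gamma\ge n^{-K}/2$. Comparison with $\mathbf X=\mathbf Y=\mathbf 0$ gives $\gamma S\le n^2L^C$. Thus every minimizer has $\boldsymbol\Delta\in\mathcal S$.

Let $\bar\Delta_{ij}$ be $\Delta_{ij}$ clipped to $[-4L,4L]$. Set $\bar s=\min(s,1)$ for $f_1$, and $\bar s=1$ for a convex loss.

If $\bar s=1$, then $|f'(z)|\le2(1+|z|)$. In that case, in expressions involving clipped errors, we continue $f$ linearly outside $[-10L,10L]$. This changes no realized value and makes $f$ Lipschitz with constant $CL$.

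For all $z,a$ and all $|u|\le5L$,

$$|f(z+u)-f(z)|\le L^C\min\Big(1,\frac{|u|}{\bar s}\Big),\qquad\mathrm E\big[f(U+a+u)-f(U+a)\big]^2\le\frac{L^Cu^2}{\max(\bar s,|u|)}.\tag{16}$$

For $\bar s=1$ this follows from the Lipschitz bound. For $\bar s<1$ it follows from (8) and (10).

The function $G(a)=\mathrm E[f(U+a)-f(U)]$ satisfies

$$G'(0)=0,\qquad|G''|\le CL,\qquad G(a)\ge c\min(a^2,1).\tag{17}$$

The bound on $G''$ follows from $G''(a)=\mathrm E[Uf'(U+a)]$ when $\bar s=1$, and from the integral in (9) otherwise. For the other two claims, write

$$G'(a)=\int_0^\infty f'(z)\big[\varphi(z-a)-\varphi(z+a)\big]\,dz.$$

The integrand is nonnegative for $a\ge0$, and $f'\ge c$ on $[1,3]$. Hence $G'(a)\ge ca$ on $[0,1]$. The same formula with variance $w^2$ shows that the narrow component of (12) contributes a nonnegative amount to $R$.

Define $t>0$ and $h=\max(\bar s,t)$ by

$$dt^2h=L^{-4},$$

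and put $\theta=t/h$ and $v=t^2/h=L^4dt^4$. Then $d^{-1/2}L^{-2}\le t\le d^{-1/3}$ and $h\le1$. Also $th=L^{-2}\sqrt{h/d}$.

For a convex loss, $h=1$, so $th=d^{-1/2}L^{-2}$. For $f_1$, we have $h^3\ge t^2h$, so $th\ge d^{-2/3}L^{-8/3}$. In both cases the hypothesis on $d$ gives $w\le\eta th$. This is the step that determines the exponent $q$. We record

$$w\theta\le\eta t^2,\qquad w\theta^2\le\eta v,\qquad t\le\eta,\qquad\delta_0\le\eta t,\qquad\frac1d\le L^4t^2,\qquad\frac\theta d=L^4t^3.\tag{18}$$

In terms of these scales, the two bounds in (16) are at most

$$L^C\theta\max(1,|u|/t)\qquad\text{and}\qquad L^Cv\max(|u|/t,\,u^2/t^2),\tag{19}$$

respectively. In all moment bounds below, the narrow component is controlled by the first bound in (19) together with (18).

*Part 2) An accurate minimizer has small mean error.* Suppose, for a contradiction, that a minimizer has $\mathrm{err}_{\delta_0}\le L^{-C_0}$. Put $e_1=\langle|\bar\Delta_{ij}|\rangle$ and $e_2=\langle\bar\Delta_{ij}^2\rangle^{1/2}$. The Cauchy–Schwarz inequality gives

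$$e_1\le\delta_0+L^{-C_0/2}e_2\le\eta(t+e_2).\tag{20}$$

By (17)–(19), for $|a|\le4L$,

$$cL^{-2}a^2\le R(a)\le L^C(a^2+t^2),\qquad V(a)\le L^Cdt^2(a^2+t^2).$$

Clipping can only reduce the loss, because $|N_{ij}|\le L$. Lemma 1, with $l\le L$, therefore gives

$$\frac1{nd}\sum_{i,j}\Omega_{ij}\big[f(N_{ij}+\Delta_{ij})-f(N_{ij})\big]\ge cL^{-2}e_2^2-L^Ct(t+e_2)\ge L^{-3}e_2^2-L^Ct^2.$$

Now consider the competitor $(1-\tau)\mathbf M$, with $\tau\in[0,1]$ and balanced factors. On the same event, its corresponding sum is at most $L^C(\tau^2+t^2)$. Its factors have $S=2n(1-\tau)$.

For the minimizer, summing over the diagonal blocks $\mathcal B$ gives

$$S=\sum_{\mathcal B}\frac1{|\mathcal B|}\sum_{i,j\in\mathcal B}\big(\|\mathbf x_i\|^2+\|\mathbf y_j\|^2\big)\ge\sum_{\mathcal B}\frac2{|\mathcal B|}\sum_{i,j\in\mathcal B}|\widehat M_{ij}|\ge2n-4rne_1,$$

since $|\widehat M_{ij}|\ge1-|\bar\Delta_{ij}|$ on these blocks.

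Put $g=\gamma/d$. For some $\Lambda=L^C$, optimality now yields

$$L^{-3}e_2^2+2g\tau\le\Lambda(\tau^2+t^2)+4Lge_1\qquad\text{for all }\tau\in[0,1].\tag{21}$$

Since $e_2\le4L$, (20) gives $4Le_1\le1$. Taking $\tau=1$ shows $g\le2\Lambda$. We may thus take $\tau=g/(2\Lambda)$, which gives

$$L^{-3}e_2^2+\frac{3g^2}{4\Lambda}\le\Lambda t^2+4L\eta g(t+e_2)\le\Lambda t^2+\frac{g^2}{2\Lambda}+8\Lambda L^2\eta^2(t+e_2)^2.$$

We absorb the last term and use (20) again to obtain

$$e_2\le L^Ct,\qquad e_1\le\eta L^Ct.\tag{22}$$

*Part 3) Optimality of each row.* Define

$$\zeta_{ij}(a)=f\big(N_{ij}+a+t(M_{ij}-a)\big)-f(N_{ij}+a),\qquad Z_i(\boldsymbol\Delta)=\sum_j\Omega_{ij}\zeta_{ij}(\Delta_{ij}).$$

Replacing $\mathbf x_i$ by $(1-t)\mathbf x_i$ changes the loss by $Z_i(\boldsymbol\Delta)$ and does not increase the penalty. Hence $Z_i(\boldsymbol\Delta)\ge0$ for every $i$.

If $|\Delta_{ij}|>4L$, shrinking reduces the absolute residual, so $\zeta_{ij}(\Delta_{ij})\le0$. For such an entry we also have $|\zeta_{ij}(\bar\Delta_{ij})|\le L^Ct$, because $|f'|\le CL$ on $[L,10L]$. The number of observed entries of this kind is at most $\sum\Omega_{ij}\bar\Delta_{ij}^2$. By Lemma 1, (18), and (22), this is at most $L^Cndt^2$. Consequently,

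$$\sum_iZ_i(\bar{\boldsymbol\Delta})_-\le L^Cndt^3\le\eta L^Cndt^2.\tag{23}$$

*Part 4) Comparison with the true matrix.* For $|a|\le4L$, put $\xi_{ij}(a)=\zeta_{ij}(a)-\zeta_{ij}(0)$. We claim that

$$|\xi_{ij}(a)|\overset{(a)}{\le}L^C\theta,\qquad|\mathrm E\xi_{ij}(a)|\overset{(b)}{\le}L^C(t|a|+\eta t^2),\qquad\mathrm E\xi_{ij}(a)^2\overset{(c)}{\le}L^Cv\Big(\frac{|a|}t+\eta\Big).$$

Here (a) follows from (19), because both increments have length at most $5Lt$. With (18), it also bounds the narrow component in (b) and (c).

For the wide component in (b), the conditional mean is

$$\int_0^t\Big[(M_{ij}-a)\,G'\big(a+y(M_{ij}-a)\big)-M_{ij}\,G'(yM_{ij})\Big]\,dy.$$

By (17), its absolute value is at most $L^Ct|a|$.

For the wide component in (c) with $|a|>t$, apply (19) to $\zeta_{ij}(a)$ and $\zeta_{ij}(0)$ separately. With $|a|\le t$, apply it to the two brackets in

$$\xi_{ij}(a)=\big[f(N_{ij}+tM_{ij}+(1-t)a)-f(N_{ij}+tM_{ij})\big]-\big[f(N_{ij}+a)-f(N_{ij})\big].$$

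This proves the claim.

Now apply Lemma 1 to $\varepsilon_i\xi_{ij}(\bar\Delta_{ij})$ for each of the $2^n$ sign vectors $\boldsymbol\varepsilon$, and take a union bound. Using (18) and (22), we obtain

$$\frac1{nd}\sum_i\big|Z_i(\bar{\boldsymbol\Delta})-Z_i(\mathbf 0)\big|\le L^C\Big(\eta t^2+\sqrt{\frac{\eta v}d}+\frac\theta d\Big)\le\sqrt\eta\,L^Ct^2.$$

Together with (23), this gives

$$\sum_iZ_i(\mathbf 0)_-\le\sqrt\eta\,L^Cndt^2.\tag{24}$$

*Part 5) Fluctuation at the true matrix.* The variables $Z_i(\mathbf 0)$ are independent. Each is a sum of at least $n/(2L)$ independent terms $\Omega_{ij}[f(N_{ij}+t)-f(N_{ij})]$, bounded by $L^C\theta$. By (17) and (18), its mean is at most $CLdt^2$.

The increment $f(N+t)-f(N)$ is nonpositive when $N\le-t/2$, an event of probability at least $c$. Since $f'\ge c/h$ on $[h,3h]$, the increment is at least $c\theta$ when $N\in[h,2h]$, an event of probability at least $ch$. Its variance is therefore at least $c\theta^2h=cv$. Hence

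$$\sqrt{\operatorname{Var}Z_i(\mathbf 0)}\ge c\sqrt{dv/L}=cL^{3/2}dt^2.$$

This exceeds the mean by a factor tending to infinity. By (18), the ratio of the bound $L^C\theta$ to this standard deviation is at most $L^Ct\le\eta L^C$. The Berry–Esseen theorem thus gives $\Pr(Z_i(\mathbf 0)\le-dt^2)\ge1/3$.

By Hoeffding's inequality, at least $n/4$ rows have this property with probability at least $1-e^{-cn}$. Then $\sum_iZ_i(\mathbf 0)_-\ge ndt^2/4$, which contradicts (24). ■
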